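\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbR}{\mathbb R}
\newcommand{\calb}{\mathcal B}
\newcommand{\calc}{\mathcal C}
\newcommand{\cals}{\mathcal S}
\newcommand{\call}{\mathcal L}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfA}{\mathsf A}
\newcommand{\sfE}{\mathsf E}
\newcommand{\ep}{\epsilon}
\newcommand{\dom}{\trianglelefteq}
\newcommand{\bG}{\overline\Gamma_T}
\newcommand{\bS}{\overline\Sigma_T}
\newcommand{\bK}{\overline K_T}
\newcommand{\bY}{\overline{\mathbb Y}_T}

\begin{document}
\title{Almost sure expansions and optimal rates\\ in partial quasi likelihood analysis}
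\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\ \
Yoshida's partial quasi likelihood analysis gives convergence in probability of the conditional moments of the quasi maximum likelihood and quasi Bayesian estimators when a model contains a slowly mixing component. For smooth random fields with a martingale score, we strengthen this limit to an almost sure second order expansion. Any polynomial rate of partial mixing is allowed, and the slow component need not be ergodic. We also find the best exponents in the conditional and unconditional rates of normal approximation, and the exact number of convergent moments. The results apply to Yoshida's stochastic regression model.

\section{Introduction}

In the approach of Ibragimov and Has'minskii \cite{IH}, carried over to stochastic processes by Kutoyants \cite{Ku}, the limit law and the moments of an estimator are read off from the likelihood ratio random field. Yoshida's quasi likelihood analysis (QLA) \cite{Y11,Y21} extends this approach to general contrast functions by means of a polynomial type large deviation (PLD) inequality. The order of that inequality is limited when a part of the model mixes slowly.

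The partial QLA of \cite{Y18} meets this difficulty by conditioning on a $\sigma$-field $\calc$ that carries the slow part, which we call the environment. Let $u_T$ be the normalized error of the quasi maximum likelihood estimator (QMLE) or of the quasi Bayesian estimator (QBE). The main results of \cite{Y18}, Theorems 2.3 and 2.5, have the form
\begin{equation}\label{old}
E_\calc[f(u_T)\Xi]\ \to^P\ \overline E_\calc[f(u)\Xi]
\end{equation}
for bounded $\Xi$ and continuous $f$ of growth order $q$. Theorem 5.1 there gives asymptotic normality in a stochastic regression model. It assumes that the conditional mixing coefficient decays faster than every power, and that the environment obeys a law of large numbers with a polynomial rate. The convergence (\ref{old}) does not describe a fixed realization of the environment, and it gives neither an error bound nor unconditional moments.

This paper answers these questions for smooth random fields whose score is a martingale. We assume that the conditional mixing coefficient has mean $O(h^{-\kappa})$ for some $\kappa>0$, so it need not be summable. The main result is that, for both estimators, smooth $f$ of growth order $q$ and every $\ep>0$,
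\[
E_\calc[f(u_T)]=N_{\Lambda_T}(f)+c_T(f)+O\big(T^{-\min\{1,\,\kappa-q/2\}+\ep}\big)\quad a.s.
\]
Here $N_{\Lambda_T}$ is the centered normal law with the conditional sandwich covariance, and the explicit term $c_T(f)$ vanishes for even $f$. If $\Lambda_T$ converges, then (\ref{old}) holds almost surely for all $q<2\kappa$. It can fail for $q=2\kappa$.

Under the fast conditional mixing assumed in \cite{Y18}, we also treat indicators of convex sets and discontinuous losses of growth order $q$. Suppose, for instance, that the environment is stationary with mixing coefficient $O(h^{-a})$, and let $\Lambda=\lim\Lambda_T$. The error is then $O(T^{-\tau+\ep})$ with the following exponents, none of which can be increased.
\begin{center}
\begin{tabular}{lll}
\hline
law of $u_T$ & compared with & $\tau$\\ \hline
conditional, almost surely & $N_{\Lambda_T}$ & $1/2$\\
conditional, almost surely & $N_\Lambda$ & $\min\{1/2,\ a/(1+a)\}$\\
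unconditional & $N_\Lambda$ & $\min\{1/2,\ a-q/2\}$\\ \hline
\end{tabular}
\end{center}

The simplified QLA \cite{Y21}, like \cite{Y18}, gives limits without rates. For the QBE, both papers need a PLD inequality of order $L>q+1$. Section \ref{examples} contains a model in which $L\le2\kappa$, so that those theorems miss the range $2\kappa-1\le q<2\kappa$.

Expansions under exponential mixing and Cram\'er type conditions are due to G\"otze and Hipp \cite{GH} and, for estimators, to Sakamoto and Yoshida \cite{SY}. Yoshida \cite{Y04} extended that theory to additive functionals of partially mixing, conditionally $\ep$-Markov processes. We use neither a Markov property nor a Cram\'er condition. Recently Debaly and Zotsa-Ngoufack \cite{DZ} obtained the rate $n^{-1/2}\log n$ for projections of a quasi likelihood estimator, under stationarity and geometrically decaying dependence. For rates for sums and martingales, see Dedecker, Merlev\`ede and Rio \cite{DMR} and Jirak \cite{J}. Conditional and unconditional rates have been compared for random walks in random environment; see Guo and Peterson \cite{GP}.

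Several ingredients of the proofs are classical. The form of the correction in Proposition \ref{smooth} is that of the martingale expansions of Mykland \cite{M} and Yoshida \cite{Y97}. Our contribution there is the optimal remainder under arbitrary polynomial mixing, obtained from Lindeberg's method and two nested dyadic decompositions. Proposition \ref{fourier} adapts Tikhomirov's method \cite{T}, and Lemma \ref{stoch} is the usual Taylor and Laplace expansion. The localization of the environment follows \cite{Y18}.

Our setting is narrower than the abstract one in Section 2 of \cite{Y18}. It does not include non-smooth fields or the volatility model in Section 6 of that paper. The error bounds for the QBE need a prior that is smooth near the true value, although the almost sure limit theorem does not.

Section \ref{results} states the theorems. Section \ref{mixing} collects consequences of partial mixing, and Section \ref{score} treats the score. The theorems are proved in Section \ref{proofs}. Section \ref{diffusion} applies them to stochastic regression and proves that the exponents are optimal.

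\section{Partial quasi likelihood analysis with rates}\label{results}

\subsection{Random fields with partial mixing}

Let $(\Omega,\mathcal F,P)$ be a standard probability space. Every sub $\sigma$-field is then countably generated up to null sets. We fix a sub $\sigma$-field $\calc$ and a regular conditional probability $P_\calc$. Let $\calb_1,\calb_2,\dots$ be $\sigma$-fields containing $\calc$, and put $\calb_{i,j}=\calb_i\vee\dots\vee\calb_j$ and $\calb_{1,0}=\calc$. The partial mixing coefficient is defined by $\alpha_\calc(0)=1$ and
\[
\alpha_\calc(h)=\sup_k\sup\big\{|P_\calc[A\cap B]-P_\calc[A]P_\calc[B]|;\ A\in\calb_{1,k},\ B\in\calb_{k+h,\infty}\big\}\quad(h\ge1).
\]

Let $\Theta\subset\bbR^\sfp$ be a bounded domain admitting the Sobolev embedding $W^{1,r}(\Theta)\hookrightarrow C_b(\Theta)$ for $r>\sfp$, and let $\theta^*\in\Theta$. The time $T$ runs through $\bbZ_+$ or $\bbR_+$. We consider random fields $\bbH_T$, continuous on $\overline\Theta$, with $\bbH_0=0$. We assume that $T\mapsto\bbH_T$ is right-continuous in every $W^{4,r}(\Theta)$, $r<\infty$.

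\begin{description}
\item[{[H1]}] (i) For $T\in(j-1,j]$, the field $\bbH_T-\bbH_{j-1}$ is $\calb_j$-measurable, and
\[
E\big[\partial_\theta(\bbH_T-\bbH_{j-1})(\theta^*)\,\big|\,\calb_{1,j-1}\big]=0 .
\]
(ii) The variables $U_{j,r}=\sup_{T\in(j-1,j]}\|\bbH_T-\bbH_{j-1}\|_{W^{4,r}}$ satisfy $\sup_jE[U_{j,r}^r]<\infty$ for every $r\ge1$.
\item[{[H2]}] $E[\alpha_\calc(h)]=O(h^{-\kappa})$, where $\kappa\in(0,\infty]$. The value $\kappa=\infty$ means that the bound holds for every finite exponent.
\end{description}

The QMLE $\hat\theta^M_T$ is any measurable maximizer of $\bbH_T$ on $\overline\Theta$. The QBE is
\[
\hat\theta^B_T=\int_\Theta\theta e^{\bbH_T(\theta)}\varpi(\theta)d\theta\Big/\int_\Theta e^{\bbH_T(\theta)}\varpi(\theta)d\theta,
\]
where the prior density $\varpi$ is continuous, bounded and bounded away from zero. Except in Theorem \ref{limit}, we assume that $\varpi$ is of class $C^2$ near $\theta^*$. Put $u_T^\sfA=\sqrt T(\hat\theta_T^\sfA-\theta^*)$. All statements apply to both $\sfA=M$ and $\sfA=B$.

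Let $\bbY_T=T^{-1}(\bbH_T-\bbH_T(\theta^*))$ and
\[
\Delta_T=\sqrt T\,\partial_\theta\bbY_T(\theta^*),\qquad
\Gamma_T=-\partial_\theta^2\bbY_T(\theta^*),\qquad
K_T=\partial_\theta^3\bbY_T(\theta^*).
\]
Denote by $\bY$, $\bG$, $\bK$ and $\bS$ the $\calc$-conditional expectations of $\bbY_T$, $\Gamma_T$, $K_T$ and $\Delta_T^{\otimes2}$. Set
\[
\chi_T=\inf_{\theta\ne\theta^*}\frac{-\bY(\theta)}{|\theta-\theta^*|^2},\qquad
\Lambda_T=\bG^{-1}\,\bS\,\bG^{-1}.
\]
Since $\partial_\theta\bY(\theta^*)=0$, we have $\bG\ge2\chi_TI$. Thus $\Lambda_T$ is defined when $\chi_T>0$.

\begin{description}
\item[{[H3]}] $\liminf_{T\to\infty}\chi_T>0$ a.s.
\end{description}

We write $x_T\preceq y_T$, or $x_T=O_*(y_T)$, if $x_T=O(T^\ep y_T)$ as $T\to\infty$ for every $\ep>0$. In almost sure statements the constants may be random. A quantity is {\it negligible} if it is $O(T^{-N})$ for every $N$. The law $N(0,\Lambda)$ is denoted by $N_\Lambda$.

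Let $\cals_q$, $q\ge0$, be the set of $f\in C^\infty(\bbR^\sfp)$ such that $|f(u)|\le C(1+|u|)^q$ and every derivative has polynomial growth. For probability measures on $\bbR^\sfp$, let
\[
d_q(\mu,\nu)=\sup_f|\mu(f)-\nu(f)|,
\]
where $f$ runs through the Borel functions with convex sublevel sets and $0\le f(u)\le(1+|u|)^q$. In particular, $d_0$ is the uniform distance over convex Borel sets.

\subsection{Conditional distribution of the estimators}

For a vector $v$, a positive definite matrix $G$ and a symmetric $3$-tensor $K$, put
\[
R^M(v,G,K)=\tfrac12G^{-1}K[v^{\otimes2}],\qquad
R^B=R^M+G^{-1}\big\{\tfrac12K[G^{-1}]+\partial_\theta\log\varpi(\theta^*)\big\}.
\]
Given $f$, let $\phi(z,G)=f(G^{-1}z)$ and
\begin{align*}
c_T^\sfA(f)=\int\Big\{&\tfrac16\partial_z^3\phi(z,\bG)\big[E_\calc[\Delta_T^{\otimes3}]\big]
+\partial_z\partial_G\phi(z,\bG)\big[E_\calc[\Delta_T\otimes\Gamma_T]\big]\\
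&+T^{-1/2}\partial f(\bG^{-1}z)\big[R^\sfA(\bG^{-1}z,\bG,\bK)\big]\Big\}N_{\bS}(dz).
\end{align*}
If $f$ is even, the integrand is odd in $z$, and so $c_T^\sfA(f)=0$.

\begin{theorem}\label{main}
Assume $[H1]$, $[H2]$ and $[H3]$, and let $f\in\cals_q$. Then, almost surely,
\[
E_\calc[f(u_T^\sfA)]=N_{\Lambda_T}(f)+c_T^\sfA(f)+O_*\big(T^{-\min\{1,\,\kappa-q/2\}}\big)
\]
and $c_T^\sfA(f)\preceq T^{-\min\{1/2,\,\kappa\}}$.
\end{theorem}

We write $\call$ and $\call_\calc$ for laws under $P$ and $P_\calc$.

\begin{theorem}\label{convex}
Assume $[H1]$, $[H2]$ with $\kappa=\infty$, $[H3]$, and $\liminf_T\lambda_{\min}(\bS)>0$ a.s. Then, for every $q\ge0$,
\[
d_q\big(\call_\calc(u_T^\sfA),N_{\Lambda_T}\big)\preceq T^{-1/2}\quad a.s.
\]
\end{theorem}

\begin{theorem}\label{limit}
Assume $[H1]$, $[H2]$ and $[H3]$, and that $\Lambda_T\to\Lambda$ a.s.\ for a possibly random matrix $\Lambda$. The prior need only be continuous. Let $0\le q<2\kappa$. Then
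\[
E_\calc[f(u_T^\sfA)\Xi]\to N_\Lambda(f)E_\calc[\Xi]\quad a.s.
\]
for every bounded $\mathcal F$-measurable $\Xi$ and every continuous $f$ with $|f(u)|\le C(1+|u|)^q$.
\end{theorem}

\subsection{Unconditional distribution of the estimators}

Let $\Gamma$ and $\Sigma$ be deterministic positive definite matrices. Put $\Lambda=\Gamma^{-1}\Sigma\Gamma^{-1}$ and $\zeta_T=(\bG-\Gamma,\bS-\Sigma)$. Fix $\chi>0$ and $0<\eta<\lambda_{\min}(\Gamma)\wedge\lambda_{\min}(\Sigma)$, and let
\[
A_T=\{\chi_T\ge\chi,\ |\zeta_T|\le\eta\},\qquad\pi_T=P[A_T^c].
\]
Let $\gamma=1$ if $f$ is even, and $\gamma=1/2$ otherwise. The next theorem assumes no mixing of the environment. It shows that the fluctuation of the environment enters the unconditional law through its mean square.

\begin{theorem}\label{uncond}
Assume $[H1]$ and $[H2]$. For $f\in\cals_q$,
\begin{equation}\label{ann}
E[f(u_T^\sfA)]-N_\Lambda(f)\preceq T^{-\min\{\gamma,\,\kappa-q/2\}}+T^{q/2}\pi_T+|E[\zeta_T]|+E[|\zeta_T|^2].
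\end{equation}
If $\kappa=\infty$, the same bound with $\gamma=1/2$ holds for $d_q(\call(u_T^\sfA),N_\Lambda)$. In the other direction, there is an even $f_0\in\cals_0$ such that
\begin{equation}\label{conv}
E\big[|\Lambda_T-\Lambda|^21_{A_T}\big]\preceq\big|E[f_0(u_T^\sfA)]-N_\Lambda(f_0)\big|+\pi_T+T^{-\min\{1,\,\kappa\}}.
\end{equation}
\end{theorem}

\begin{description}
\item[{[H4]}] (i) There are $\sigma$-fields $\calc_j\subset\calc$ whose strong mixing coefficient under $P$ is $O(h^{-a})$ for some $a>0$, and for which
\[
E_\calc[(\bbH_j-\bbH_{j-1})(\theta)]\ \ (\theta\in\Theta),\qquad
E_\calc\big[\{\partial_\theta(\bbH_j-\bbH_{j-1})(\theta^*)\}^{\otimes2}\big]
\]
are $\calc_j$-measurable.

(ii) $E[\zeta_T]=O(T^{-\ep_1})$ for some $\ep_1\in(0,1]$. For some $\chi_0>0$ and all large $T$, $E[\bbY_T(\theta)]\le-\chi_0|\theta-\theta^*|^2$ on $\Theta$.
\end{description}

\begin{theorem}\label{rates}
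Assume $[H1]$, $[H2]$ and $[H4]$. Then $[H3]$ holds and $\Lambda_T\to\Lambda$ a.s. For $f\in\cals_q$,
\begin{align}
E_\calc[f(u_T^\sfA)]-N_\Lambda(f)&\preceq T^{-\min\{1/2,\ \ep_1,\ a/(1+a),\ \kappa-q/2\}}\quad a.s.,\label{r1}\\
E[f(u_T^\sfA)]-N_\Lambda(f)&\preceq T^{-\min\{\gamma,\ \ep_1,\ a-q/2,\ \kappa-q/2\}}.\label{r2}
\end{align}
If $\kappa=\infty$, these bounds with $\gamma=1/2$ hold for $d_q(\call_\calc(u_T^\sfA),N_\Lambda)$ and $d_q(\call(u_T^\sfA),N_\Lambda)$, respectively.
\end{theorem}

Section \ref{examples} shows that the exponents in (\ref{r1}), (\ref{r2}), Theorem \ref{convex} and the remainder of Theorem \ref{main} are the best possible for each estimator.

\section{Partial mixing}\label{mixing}

Throughout, $n=\lceil T\rceil$. We measure dependence by
\[
\rho_s=\max_{0\le h<n}\Big(\frac{h+1}n\Big)^s\alpha_\calc(h)\qquad(s>0).
\]
This quantity is non-increasing in $s$, and
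\begin{equation}\label{rho}
n^{-s}\le\rho_s\le1,\qquad\rho_s^{\,t}\le\rho_{st}\quad(t\ge1).
\end{equation}
In particular, $n^{-1/2}\rho_{1/2}\le\rho_{1/2}^2\le\rho_1$.

\begin{lemma}\label{local}
Assume $[H1]$ and $[H2]$.
\begin{description}
\item[(i)] For every $s$, $\rho_s\preceq T^{-(s\wedge\kappa)}$ a.s.\ and $E[\rho_s]\preceq T^{-(s\wedge\kappa)}$.
\item[(ii)] There are events $\Omega_n\in\calc$ with $P[\Omega_n^c]$ negligible such that, for every $r$, $\max_{j\le n}E_\calc[U_{j,r}^r]\preceq1$ uniformly on $\Omega_n$. If $\kappa=\infty$, they can be chosen so that also $\rho_s\preceq T^{-s}$ uniformly on $\Omega_n$, for every $s$.
\end{description}
\end{lemma}

\proof
For $\kappa'<\kappa$, the variable $V=1+\sum_k2^{k\kappa'}\alpha_\calc(2^k)$ is integrable. By monotonicity, $\alpha_\calc(h)\le CV(h+1)^{-\kappa'}$. This gives (i).

For $r\le r'$ we have $U_{j,r}\le CU_{j,r'}$, so $U_{j,r}$ has moments of all orders, bounded in $j$. By Markov's inequality, $\{\max_{j\le n}E_\calc[U_{j,r}^r]>n\}$ has negligible probability for each integer $r$. If $\kappa=\infty$, so does $\{\alpha_\calc(\lceil n^{1/r}\rceil)>n^{-r}\}$. Let $\Omega_n$ be the event that none of these occurs for $r\le r_n$, where $r_n\to\infty$ so slowly that $P[\Omega_n^c]$ is still negligible. For fixed $r'\ge r$ and large $n$, we have $E_\calc[U_{j,r}^r]\le Cn^{r/r'}$ on $\Omega_n$. If $\kappa=\infty$, we also have $\rho_s\le Cn^{s/r'-s}+n^{-r'}$ there. Since $r'$ is arbitrary, (ii) follows.
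\qed\medskip

By the Borel--Cantelli lemma, almost every $\omega$ belongs to $\Omega_n$ for all large $n$. From here to the end of Section \ref{condproofs}, $Q$ denotes $P_\calc$ evaluated at a point of $\Omega_n$, and $\sfE$ is its expectation. Estimates are uniform in that point and in all time indices up to $n$. For a random variable we write $\xi\dom x$ if $\|\xi\|_{L^r(Q)}\preceq x$ for every $r$. In that case $Q[|\xi|>T^\ep x]$ is negligible for every $\ep>0$.

\begin{lemma}
{\bf(i)} Let $\xi\dom x$ be $\calb_{1,k}$-measurable and $\xi'\dom x'$ be $\calb_{k+h,\infty}$-measurable, where $1\le h<n$. Then, for every $s$,
\begin{equation}\label{cov}
\mathrm{Cov}(\xi,\xi')\preceq xx'(n/h)^s\rho_s .
\end{equation}
{\bf(ii)} Let $\xi_j\dom1$ be centered and $\calb_j$-measurable. Then, for $r\ge2$,
\begin{equation}\label{ros}
\sfE\Big[\max_{k\le n}\Big|\frac1n\sum_{j\le k}\xi_j\Big|^r\Big]\preceq\rho_{r/2}.
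\end{equation}
\end{lemma}

\proof
The number $(n/(h+1))^s\rho_s$ is at least $\alpha_\calc(h)$ and at least $n^{-s}$. Therefore
\begin{equation}\label{pow}
\alpha_\calc(h)^{1-\delta}\le n^{s\delta}\big(n/(h+1)\big)^s\rho_s\qquad(0<\delta<1).
\end{equation}
Davydov's inequality $|\mathrm{Cov}(\xi,\xi')|\le C\alpha_\calc(h)^{1-2/r}\|\xi\|_r\|\xi'\|_r$ with large $r$ now gives (i).

For (ii) we use Rio's Rosenthal inequality \cite[Theorem 6.3]{R}, in the form of \cite[Lemma 4.1]{Y18}. For $2\le r<r'$, it bounds $\sfE[\max_k|\sum_{j\le k}\xi_j|^r]$ by
\[
C\max_j\|\xi_j\|_{r'}^r\Big\{\Big(n\sum_{0\le h<n}\alpha_\calc(h)^{1-2/r'}\Big)^{r/2}+n\sum_{0\le h<n}(h+1)^{r-2}\alpha_\calc(h)^{1-r/r'}\Big\}.
\]
Apply (\ref{pow}) with $s=1$ in the first sum and $s=r-1$ in the second, and take $r'$ large. The result is $O_*(n^r(\rho_1^{r/2}+\rho_{r-1}))$, which is $O_*(n^r\rho_{r/2})$ by (\ref{rho}).
\qed

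\section{Normal approximation of the score}\label{score}

Let $d_j=\partial_\theta(\bbH_{j\wedge T}-\bbH_{j-1})(\theta^*)$ for $1\le j\le n$. Under $Q$, these are martingale differences with $d_j\dom1$.

\subsection{Smooth functions}

Let $\xi_j\dom1$ be centered $\calb_j$-measurable vectors. Put
\[
m_j=T^{-1/2}\sum_{i\le j}d_i,\qquad x_j=T^{-1}\sum_{i\le j}\xi_i,\qquad y_j=(m_j,x_j).
\]
Let $(Z_j)$ be an auxiliary centered Gaussian sequence with independent increments and the same covariance as $(m_j)$. We set $y_j=0$ and $Z_j=0$ for $j\le0$.

A smooth function $\Phi(m,x)$, possibly depending on $T$, is called {\it tame} if each derivative is bounded by $c_T(1+|m|+|x|)^C$, where $c_T\preceq1$ and $C$ does not depend on $T$. The inequalities of Burkholder and Minkowski give, for tame $\Phi$ and $h\le4n$,
\begin{equation}\label{incr}
m_j-m_{j-h}\dom\sqrt{h/n},\qquad x_j-x_{j-h}\dom h/n,\qquad\Phi(y_j)-\Phi(y_{j-h})\dom\sqrt{h/n}.
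\end{equation}
We write $\langle\Phi\rangle=\sfE[\Phi(Z_n,0)]$.

\begin{proposition}\label{smooth}
Let $\Phi$ be tame.
\begin{description}
\item[(i)] $\sfE[\Phi(y_l)]-\sfE[\Phi(Z_l,0)]\preceq\rho_{1/2}$, uniformly in $l\le n$.
\item[(ii)] $\sfE[\Phi(y_n)]=\langle\Phi\rangle+\frac16\langle\partial_m^3\Phi\rangle\big[\sfE[m_n^{\otimes3}]\big]+\langle\partial_m\partial_x\Phi\rangle\big[\sfE[m_n\otimes x_n]\big]+O_*(\rho_1)$.
\end{description}
\end{proposition}

\proof
(a) The functions $F_j(m,x)=\sfE[\Phi(m+Z_n-Z_j,x)]$ are tame uniformly in $j$, and
\[
\sfE[\Phi(y_n)]-\langle\Phi\rangle=\sum_{j\le n}\sfE[F_j(y_j)-F_{j-1}(y_{j-1})].
\]
Note that $F_{j-1}(m,x)=\sfE[F_j(m+Z_j-Z_{j-1},x)]$. Expand $F_j$ at $y_{j-1}$ in both terms. The term linear in $d_j$ has mean zero by the martingale property, and the odd Gaussian moments vanish. Put
\begin{align*}
D&=(\tfrac12\partial_m^2,\ \partial_x),& g_j&=(d_j^{\otimes2}-\sfE[d_j^{\otimes2}],\ \xi_j),\\
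D'&=(\tfrac16\partial_m^3,\ \partial_m\partial_x),& g_j'&=(d_j^{\otimes3},\ d_j\otimes\xi_j).
\end{align*}
The other terms of each expansion are $O_*(T^{-2})$, so
\begin{equation}\label{lind}
\sfE[\Phi(y_n)]-\langle\Phi\rangle=\frac1T\sum_j\sfE[DF_j(y_{j-1})g_j]+\frac1{T^{3/2}}\sum_j\sfE[D'F_j(y_{j-1})g_j']+O_*(T^{-1}).
\end{equation}
For tame $\Psi$, we have the dyadic decomposition
\begin{equation}\label{dyad}
\Psi(y_{j-1})=\Psi(0)+\sum_{i=1,2,4,\dots;\ i<j}\{\Psi(y_{j-i})-\Psi(y_{j-2i})\}.
\end{equation}
The term with index $i$ is $\calb_{1,j-i}$-measurable and $\dom\sqrt{i/n}$, and there are $O(\log n)$ terms. Hence (\ref{cov}) with $s=1/2$ gives
\begin{equation}\label{dec}
\mathrm{Cov}(\Psi(y_{j-1}),g)\preceq\rho_{1/2}
\end{equation}
for $\calb_j$-measurable $g\dom1$. Since $g_j$ is centered, (\ref{lind}) and (\ref{dec}) prove (i) for $l=n$. For smaller $l$, replace $d_j$ and $\xi_j$ by zero when $j>l$.

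\smallskip\noindent
(b) Let $\partial$ be any partial derivative, of any order, and let $l\le j$. Apply (i) to $\partial F_j$. Then insert the missing Gaussian increment $Z_j-Z_l$, which is centered with covariance $O_*((j-l)/n)$. We obtain
\begin{equation}\label{mean}
\sfE[\partial F_j(y_l)]=\langle\partial\Phi\rangle+O_*\big(\rho_{1/2}+(j-l)/n\big).
\end{equation}
Together with (\ref{dec}), this gives
\begin{equation}\label{third}
\sfE[D'F_j(y_{j-1})g_j']=\langle D'\Phi\rangle\sfE[g_j']+O_*(\rho_{1/2}).
\end{equation}

\noindent
(c) We claim that
\begin{equation}\label{second}
\sfE[DF_j(y_{j-1})g_j]=\langle\partial_mD\Phi\rangle\sfE[m_{j-1}\otimes g_j]+O_*(\rho_1).
\end{equation}
Use (\ref{dyad}) for $DF_j$; the constant term contributes nothing. Put $\Psi=\partial_mDF_j$ and $W_i=(m_{j-i}-m_{j-2i})\otimes g_j$. By Taylor's formula and (\ref{incr}),
\[
DF_j(y_{j-i})-DF_j(y_{j-2i})-\Psi(y_{j-4i})[m_{j-i}-m_{j-2i}]\dom i/n .
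\]
This variable is $\calb_{1,j-i}$-measurable. By (\ref{cov}) with $s=1$, its product with $g_j$ has mean $O_*(\rho_1)$. It remains to evaluate $\sfE[\Psi(y_{j-4i})W_i]$.

Decompose once more:
\[
\Psi(y_{j-4i})=\Psi(0)+\sum_{k=4i,8i,\dots;\ k<j}\{\Psi(y_{j-k})-\Psi(y_{j-2k})\}.
\]
The term with index $k$ and the variable $W_i$ are both $\dom\sqrt{k/n}$. They are separated by a gap of at least $k-2i\ge k/2$. Thus (\ref{cov}) with $s=1$ gives $\mathrm{Cov}(\Psi(y_{j-4i}),W_i)\preceq\rho_1$.

The two factors of $W_i$ are separated by a gap $i$. By (\ref{cov}) with $s=1/2$ and with $s=1$,
\[
\sfE[W_i]\preceq\rho_{1/2},\qquad(i/n)\sfE[W_i]\preceq\rho_1 .
\]
Now (\ref{mean}) and $\rho_{1/2}^2\le\rho_1$ yield
\[
\sfE[\Psi(y_{j-4i})]\,\sfE[W_i]=\langle\partial_mD\Phi\rangle\sfE[W_i]+O_*(\rho_1).
\]
Since $\sum_iW_i=m_{j-1}\otimes g_j$, the claim follows.

\smallskip\noindent
(d) Insert (\ref{third}) and (\ref{second}) into (\ref{lind}). The total error is $O_*(\rho_1)$ by (\ref{rho}). The martingale property gives
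\begin{align*}
\sfE[m_n^{\otimes3}]&=3T^{-1}\sum_j\mathrm{Sym}\,\sfE[m_{j-1}\otimes d_j^{\otimes2}]+T^{-3/2}\sum_j\sfE[d_j^{\otimes3}],\\
\sfE[m_n\otimes x_n]&=T^{-1}\sum_j\sfE[m_{j-1}\otimes\xi_j]+T^{-3/2}\sum_j\sfE[d_j\otimes\xi_j],
\end{align*}
where Sym denotes symmetrization. So the main terms are those of (ii).
\qed

\subsection{Convex sets}

\begin{proposition}\label{fourier}
Let $\kappa=\infty$ and $\bS\ge\chi I$ for a constant $\chi>0$. If $\Delta_T'-\Delta_T\dom T^{-1/2}$, then the $Q$-law of $\Delta_T'$ is at $d_0$-distance $O_*(T^{-1/2})$ from $N_{\bS}$.
\end{proposition}

\proof
(a) Fix a small $\ep>0$ and a large $N$. Let $|z|\le T^{1/2-2\ep}$, $\ell=\lceil T^\ep\rceil$ and $\beta=\ell|z|/\sqrt T$, so that $\beta\le2T^{-\ep}$. Put
\[
t_j=z\cdot d_j/\sqrt T,\quad s_j=\tfrac12\sfE[t_j^2],\quad S_j=\sum_{i\le j}s_i,\quad\varphi_j=\sfE[e^{\mathrm iz\cdot m_j}].
\]
Fix $j$ for the moment. Let $g=e^{\mathrm it_j}-1-\mathrm it_j$, $e_k=\exp(\mathrm iz\cdot m_{j-1-k\ell})$ and $v_k=e_{k-1}/e_k-1$. The martingale property gives $\varphi_j-\varphi_{j-1}=\sfE[ge_0]$. For a fixed integer $J>(N+2)/\ep$, we have the identity
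\[
e_0=\sum_{k=1}^Jv_1\cdots v_{k-1}e_k+v_1\cdots v_Je_J .
\]
The variables $gv_1\cdots v_{k-1}$ and $e_k$ are separated by a gap of at least $\ell$, so their covariance is negligible. By (\ref{incr}), $|t_j|\le\beta$ and $|v_k|\le\beta$ outside an event of negligible probability. Moreover, $|g|\le t_j^2/2$ and $|g+t_j^2/2|\le|t_j|^3/6$. Hence
\begin{equation}\label{rec}
\varphi_j-\varphi_{j-1}=-s_j\varphi_{j-1-\ell}+O\Big(\beta s_j\max_{1\le k\le J}|\varphi_{j-1-k\ell}|\Big)+O(T^{-N-1}).
\end{equation}

Since $s_i\preceq|z|^2/T$, any $(J+2)\ell$ consecutive $s_i$ have sum at most $\beta$ when $T$ is large. Summing (\ref{rec}) over the preceding $\ell$ indices therefore bounds $|\varphi_{j-1}-\varphi_{j-1-\ell}|$ by $C\beta\varphi_j^*+CT^{-N}$, where $\varphi_j^*=\max\{|\varphi_i|;\ j-(J+2)\ell\le i<j\}$. Consequently
\[
\varphi_j=e^{-s_j}\varphi_{j-1}+O(\beta s_j\varphi_j^*)+O(T^{-N}).
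\]
For $\psi_j=e^{S_j}\varphi_j$, it follows that
\[
|\psi_j-\psi_{j-1}|\le C\beta s_j\max_{i<j}|\psi_i|+CT^{-N}e^{S_j}.
\]
Thus $w_j=1+\sum_{i\le j}|\psi_i-\psi_{i-1}|$ satisfies $w_j\le e^{C\beta s_j}w_{j-1}+CT^{-N}e^{S_j}$. Once $C\beta\le1/4$, iteration gives $w_n\le e^{C\beta S_n}+CnT^{-N}e^{S_n}$. Since $S_n=\bS[z^{\otimes2}]/2\ge\chi|z|^2/2$, we obtain
\begin{equation}\label{cf}
|\varphi_n-e^{-S_n}|\le e^{-S_n}(w_n-1)\le CT^{\ep-1/2}|z|e^{-\chi|z|^2/4}+CT^{1-N}.
\end{equation}

\noindent
(b) Let $W$ be an independent random vector with a Schwartz density whose Fourier transform is supported in the unit ball. Put $\delta=T^{2\ep-1/2}$. By (\ref{cf}) and Fourier inversion, the densities of $\Delta_T+\delta W$ and $Z_n+\delta W$ differ uniformly by $O(T^{\ep-1/2})$. Both laws have negligible mass outside the ball of radius $T^\ep$. Their total variation distance is therefore $O(T^{(\sfp+1)\ep-1/2})$.

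Outside an event of negligible probability, $|\Delta_T'-\Delta_T|+|\delta W|\le\tau$, where $\tau=T^{3\ep-1/2}$. For a convex set $B$, the $N_{\bS}$-measure of the $2\tau$-neighborhood of $\partial B$ is at most $C(\sfp,\chi)\tau$; see \cite[Corollary 3.2]{BR}. Comparing $B$ with its outer and inner parallel sets, we get
\[
|Q[\Delta_T'\in B]-N_{\bS}(B)|\le CT^{(\sfp+3)\ep-1/2}
\]
uniformly in $B$. Since $\ep$ is arbitrary, this proves the proposition.
\qed

\section{The quasi likelihood estimators}\label{proofs}

\subsection{Stochastic expansion}

There is a constant $C_\Theta$ such that every $g\in C_b^2(\Theta)$ with $g(\theta^*)=0$ satisfies
\begin{equation}\label{elem}
|g(\theta)-\partial g(\theta^*)[\theta-\theta^*]|\le C_\Theta\|g\|_{C^2}|\theta-\theta^*|^2\qquad(\theta\in\Theta).
\end{equation}
This is Taylor's formula on a ball about $\theta^*$, and it is immediate outside that ball.

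Fix $\chi>0$, a small $\ep>0$ and $r_0>\sfp/\ep$. Put $\lambda=T^\ep$ and
\[
G_T=\Big\{\|\bbY_T-\bY\|_{C^2}\le\frac\chi{1+2C_\Theta}\Big\}\cap\big\{|\Delta_T|+\|\bbY_T\|_{W^{4,r_0}}\le\lambda\big\}.
\]

\begin{lemma}\label{stoch}
For every $s$, $Q[G_T^c]\preceq\rho_s$. If $\chi_T\ge\chi$, then uniformly on $G_T$ we have $\Gamma_T\ge\chi I$ and
\begin{equation}\label{se}
u_T^\sfA=v_T+T^{-1/2}R^\sfA(v_T,\Gamma_T,K_T)+O(\lambda^cT^{-1}),\qquad v_T=\Gamma_T^{-1}\Delta_T,
\end{equation}
with an exponent $c$ that does not depend on $\ep$. If $\varpi$ is only continuous, then $u_T^B-v_T\to0$ uniformly on $G_T$.
\end{lemma}

\proof
Take $r>\sfp\vee2\vee2s$. Apply (\ref{ros}) to $\partial_\theta^i(\bbY_T-\bY)(\theta)$, $i\le3$, and integrate in $\theta$. Sobolev's inequality gives $\sfE[\|\bbY_T-\bY\|_{C^2}^r]\preceq\rho_s$. The second event in $G_T$ fails with negligible probability. This proves the first assertion.

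Let $\bbZ_T(u)=\exp\{T\bbY_T(\theta^*+u/\sqrt T)\}$. On $G_T$ we have $|\Gamma_T-\bG|\le\chi$, and hence $\Gamma_T\ge\chi I$ and $|v_T|\le\lambda/\chi$. Applying (\ref{elem}) to $\bbY_T-\bY$, we get
\[
\log\bbZ_T(u)\le\Delta_T[u]-\tfrac\chi2|u|^2 .
\]
In particular, $\bbZ_T(u)\le e^{-\chi|u|^2/4}$ outside the ball $B_T=\{|u|\le4\lambda/\chi\}$. By Morrey's inequality, $\partial_\theta^3\bbY_T$ is H\"older continuous near $\theta^*$ with exponent $1-\sfp/r_0$ and constant $O(\lambda)$. On $B_T$, therefore,
\begin{equation}\label{laq}
\log\bbZ_T(u)=\Delta_T[u]-\tfrac12\Gamma_T[u^{\otimes2}]+\tfrac16T^{-1/2}K_T[u^{\otimes3}]+r_T(u),
\end{equation}
where $|r_T|+|\partial r_T|=O(\lambda^5T^{-1})$.

Since $\bbZ_T(0)=1$, the point $u_T^M$ lies in $B_T$. For large $T$ it is an interior maximum, so
\[
u_T^M=v_T+\tfrac12T^{-1/2}\Gamma_T^{-1}K_T[(u_T^M)^{\otimes2}]+O(\lambda^5T^{-1}).
\]
Substituting this relation into itself gives (\ref{se}) for $\sfA=M$.

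For the QBE, let $p_T$ be the density of $N(v_T,\Gamma_T^{-1})$, and let $k(u)=K_T[u^{\otimes3}]/6+\partial_\theta\log\varpi(\theta^*)[u]$. By (\ref{laq}), on $B_T$,
\[
\bbZ_T(u)\varpi(\theta^*+u/\sqrt T)=I_T\,p_T(u)\big\{1+T^{-1/2}k(u)+O(\lambda^8T^{-1})\big\},
\]
where
\[
I_T=\varpi(\theta^*)(2\pi)^{\sfp/2}(\det\Gamma_T)^{-1/2}e^{\Gamma_T[v_T^{\otimes2}]/2}\ge C^{-1}\lambda^{-\sfp/2}.
\]
Outside $B_T$, the integrals of polynomials against $\bbZ_T$ and against $p_T$ are negligible. Hence
\[
u_T^B-v_T=T^{-1/2}\int(u-v_T)k(u)p_T(u)du+O(\lambda^cT^{-1}).
\]
Integration by parts turns the integral into $\Gamma_T^{-1}\int\partial k(u)p_T(u)du=R^B(v_T,\Gamma_T,K_T)$.

If $\varpi$ is only continuous, the factor in braces is replaced by $1+o(1)$, uniformly on $B_T$. Since $\int|u-v_T|p_T(u)du\le\sqrt{\sfp/\chi}$, the last assertion follows.
\qed

\subsection{Proof of Theorems \ref{main}, \ref{convex} and \ref{limit}}\label{condproofs}

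\noindent{\it Proof of Theorem \ref{main}.}
Suppose that $\chi_T\ge\chi$. We use Proposition \ref{smooth} with $m_n=\Delta_T$ and $x_n=(\Gamma_T-\bG,K_T-\bK)$, and write $x=(x',x'')$ accordingly. Let $\psi(x')$ be a smooth function that equals $1$ for $|x'|\le\chi$ and $0$ for $|x'|\ge3\chi/2$. With $v=(\bG+x')^{-1}m$, put
\[
\Phi_0(m,x)=\psi(x')f(v),\qquad
\Phi_1(m,x)=\psi(x')\partial f(v)\big[R^\sfA(v,\bG+x',\bK+x'')\big].
\]
These functions are tame, because $\bG\ge2\chi I$ and $|\bG|+|\bK|\preceq1$. By (\ref{se}), on $G_T$,
\[
f(u_T^\sfA)=\Phi_0(y_n)+T^{-1/2}\Phi_1(y_n)+O(\lambda^{c'}T^{-1}),
\]
where $c'$ does not depend on $\ep$. Since $\Theta$ is bounded, $|f(u_T^\sfA)|\le CT^{q/2}$ everywhere. Also $\Phi_i(y_n)\dom1$. The contribution of $G_T^c$ to all these expectations is therefore $O_*(T^{q/2}\rho_s)$.

Apply part (ii) of Proposition \ref{smooth} to $\Phi_0$ and part (i) to $\Phi_1$. As $\ep$ is arbitrary, for every $s$,
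\begin{equation}\label{key}
\sfE[f(u_T^\sfA)]-N_{\Lambda_T}(f)-c_T^\sfA(f)\preceq\rho_1+T^{q/2}\rho_s,\qquad c_T^\sfA(f)\preceq\rho_{1/2},
\end{equation}
uniformly on $\Omega_n\cap\{\chi_T\ge\chi\}$. The second bound comes from part (i) applied to the polynomials $m^{\otimes3}$ and $m\otimes x$.

By [H3], almost every $\omega$ belongs to this set for some $\chi>0$ and all large $T$. Take $s=1+q/2$ and use Lemma \ref{local} (i).
\qed\medskip

\noindent{\it Proof of Theorem \ref{convex}.}
Suppose that $\chi_T\ge\chi$ and $\bS\ge\chi I$. Now $\rho_s\preceq T^{-s}$ for all $s$. Thus $Q[G_T^c]$ is negligible, and $\Gamma_T-\bG\dom T^{-1/2}$ by (\ref{ros}). Lemma \ref{stoch} gives
\[
u_T^\sfA\dom1,\qquad\bG u_T^\sfA-\Delta_T\dom T^{-1/2}.
\]
The distance $d_0$ is invariant under invertible linear maps, so Proposition \ref{fourier} settles the case $q=0$.

Let $f$ be as in the definition of $d_q$, and put $b_T=(1+T^\ep)^q$. Then $f\wedge b_T=\int_0^{b_T}1_{\{f>t\}}dt$, and each $\{f>t\}$ is the complement of a convex set. This part contributes at most $b_Td_0$. The remainder $f-f\wedge b_T$ vanishes on $\{|u|\le T^\ep\}$ and has negligible integral under both laws. Hence
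\begin{equation}\label{key2}
d_q\big(\call_\calc(u_T^\sfA),N_{\Lambda_T}\big)\preceq T^{-1/2}
\end{equation}
uniformly on $\Omega_n\cap\{\chi_T\ge\chi,\ \bS\ge\chi I\}$. The theorem follows as before.
\qed\medskip

\noindent{\it Proof of Theorem \ref{limit}.}
Fix $q'\in(q,2\kappa)$ and $\omega$ outside a null set. By (\ref{key}), $u_T^M$ converges in $Q$-law to $N_\Lambda$ and has bounded moment of order $q'$. By Lemma \ref{stoch}, $\sfE[|u_T^B-u_T^M|^{q'}]\to0$, because $T^{q'/2}\rho_s$ tends to zero at a polynomial rate for large $s$. So $f(u_T^\sfA)$ is uniformly integrable for both estimators. It suffices to show that $\mathrm{Cov}(f(u_T^\sfA),\Xi)\to0$ for bounded Lipschitz $f$.

Put $v_T'=\bG^{-1}T^{-1/2}\sum_{\sqrt T<j\le n}d_j$. By Lemma \ref{stoch}, (\ref{ros}) and (\ref{incr}), $u_T^\sfA-v_T'\to0$ in $Q$-probability. If $\Xi$ is $\calb_{1,k}$-measurable, then $\mathrm{Cov}(f(v_T'),\Xi)\to0$ because $\alpha_\calc(h)\to0$. A general $\Xi$ may be replaced in this covariance by $\sfE[\Xi|\calb_{1,\infty}]$, which is the $L^1(Q)$ limit of $\sfE[\Xi|\calb_{1,k}]$.
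\qed

\subsection{Proof of Theorems \ref{uncond} and \ref{rates}}

\noindent{\it Proof of Theorem \ref{uncond}.}
Integrate (\ref{key}) over $A_T\cap\Omega_n$ with $s=1+q/2$, and use Lemma \ref{local}. This gives
\begin{equation}\label{onA}
E[f(u_T^\sfA)1_{A_T}]-E[N_{\Lambda_T}(f)1_{A_T}]\preceq T^{-\min\{\gamma,\,\kappa-q/2\}}.
\end{equation}
The event $A_T^c$ contributes $O(T^{q/2}\pi_T)$.

On $\{|\zeta_T|\le\eta\}$, the number $N_{\Lambda_T}(f)$ is a smooth function of $\zeta_T$. Differentiating the Gaussian density shows that its derivatives are bounded in terms of $\sup_u|f(u)|/(1+|u|)^q$ alone. By Taylor's formula,
\begin{equation}\label{tay}
\big|E[\{N_{\Lambda_T}(f)-N_\Lambda(f)\}1_{A_T}]\big|\le C|E[\zeta_T1_{A_T}]|+CE[|\zeta_T|^2].
\end{equation}
By [H1], all moments of $\zeta_T$ are bounded, so $E[|\zeta_T|1_{A_T^c}]\preceq\pi_T+T^{-1}$. This proves (\ref{ann}). For $d_q$, use (\ref{key2}) in place of (\ref{key}).

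For (\ref{conv}), let $z$ run through the coordinate vectors and their pairwise sums. Put $t_z=\exp(-\Lambda[z^{\otimes2}]/2)$ and
\[
f_0(u)=\sum_z\big\{\cos(\sqrt2\,z\cdot u)-2t_z\cos(z\cdot u)+t_z^2\big\}.
\]
For covariance matrices $\Lambda'$ in a bounded set,
\begin{equation}\label{f0}
N_{\Lambda'}(f_0)=\sum_z\big(e^{-\Lambda'[z^{\otimes2}]/2}-t_z\big)^2\ge c|\Lambda'-\Lambda|^2,\qquad N_\Lambda(f_0)=0 .
\end{equation}
Apply (\ref{onA}) to $f_0$.
\qed\medskip

\noindent{\it Proof of Theorem \ref{rates}.}
Let $D_T=\|\bY-E[\bY]\|_{C^2}+|\bS-E[\bS]|$. Both $T\bY$ and $T\bS=\sum_jE_\calc[d_j^{\otimes2}]$ are sums of $\calc_j$-measurable terms with bounded moments, apart from one incomplete block. By [H1], the largest incomplete block up to time $T$ is $O_*(1)$, in every $L^r(P)$ and almost surely.

The inequality (\ref{ros}) applies under $P$ to the $\sigma$-fields $\calc_j$, with $\rho_s$ replaced by $T^{-(s\wedge a)}$. Together with Sobolev's inequality, it gives
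\[
E\Big[\sup_{1\le t\le T}(tD_t)^r\Big]\preceq T^{r-a}\quad(r>\sfp\vee2\vee2a),\qquad
E\big[|\zeta_T-E[\zeta_T]|^2\big]\preceq T^{-(1\wedge a)}.
\]
The first bound and the Borel--Cantelli lemma along powers of two show that $D_T\to0$ a.s. By (\ref{elem}), $\chi_T\ge\chi_0-C_\Theta D_T$ for large $T$. So [H3] holds, and $\pi_T\preceq T^{-a}$ for $\chi=\chi_0/2$. The unconditional assertions now follow from Theorem \ref{uncond}.

For the conditional assertions we use the strong law in \cite[Corollary 3.2 (i)]{R}. It implies that, for centered variables with uniformly bounded moments of every order and mixing coefficient $O(h^{-a})$, the partial sums are $o(n^{1/r})$ a.s.\ whenever $1<r<\min\{1+a,2\}$. Hence
\[
\zeta_T\preceq T^{-\min\{1/2,\ \ep_1,\ a/(1+a)\}}\quad a.s.
\]
Since $N_{\Lambda_T}(f)-N_\Lambda(f)$ and $d_q(N_{\Lambda_T},N_\Lambda)$ are $O(|\zeta_T|)$, Theorems \ref{main} and \ref{convex} complete the proof.
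\qed

\section{Stochastic regression with a slowly mixing component}\label{diffusion}

\subsection{The regression model}

Consider the model of \cite[Section 5]{Y18}, on a standard space:
\[
dY_t=b(X_t,\theta^*)dt+\sigma(X_t)dw_t .
\]
Here $w$ is an $(\mathcal F_t)$-Wiener process, $X$ is progressively measurable, $\calc\subset\mathcal F_0$, and $S=\sigma\sigma^\star$ is invertible. Put $h(x,\theta)=\sigma^\star S^{-1}b(x,\theta)$ and $h_0(x,\theta)=h(x,\theta)\cdot h(x,\theta^*)-|h(x,\theta)|^2/2$. The random field is
\[
\bbH_T(\theta)=\int_0^Th(X_t,\theta)\cdot dw_t+\int_0^Th_0(X_t,\theta)dt .
\]
Let $\calb_j=\calc\vee\sigma[X_t,w_t-w_{j-1};\ t\in[j-1,j]]$, and let $\mu_t$ be the conditional law of $X_t$ given $\calc$. The conditions of \cite{Y18} are as follows. In them, $\nu$ is a probability measure, and $g$ ranges over the measurable functions bounded by a polynomial in $H_1$.

\begin{description}
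\item[{[C1]}] $(h,h_0)$ is of class $C^4$ in $\theta$. Its derivatives of order $0,\dots,4$ are bounded by a function $H_1(x)$ with $\sup_tE[H_1(X_t)^r]<\infty$ for all $r$.
\item[{[C2]}] (i) For some $L_0>0$, $E[\alpha_\calc(k)^{L_0}]$ decays faster than every power of $k$.

(ii) For each $g$, $T^{-1}\int_0^T\mu_t(g)dt-\nu(g)=o(T^{-\ep_1})$ a.s., where $\ep_1>0$.
\item[{[C2$^\sharp$]}] Condition [C2] (i) holds. The process $(\mu_t)$ has strong mixing coefficient $O(k^{-a})$ for some $a>0$. For each $g$, $T^{-1}\int_0^TE[\mu_t(g)]dt-\nu(g)=o(T^{-\ep_1})$, where $\ep_1>0$.
\item[{[C3]}] $\bbY(\theta):=-\frac12\nu(|h(\cdot,\theta)-h(\cdot,\theta^*)|^2)\le-\chi_0|\theta-\theta^*|^2$ on $\Theta$ for some $\chi_0>0$.
\end{description}

Let $\Gamma=-\partial_\theta^2\bbY(\theta^*)$. Theorem 5.1 of \cite{Y18} states that $u_T^\sfA\to^dN_{\Gamma^{-1}}$ under [C1], [C3] and either [C2] or [C2$^\sharp$].

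\begin{theorem}\label{reg}
Assume $[C1]$, $[C3]$ and either $[C2]$ or $[C2^\sharp]$. In $[C2]$, the value $\ep_1=0$ is allowed.
\begin{description}
\item[(i)] The conclusions of Theorems \ref{main}, \ref{convex} and \ref{limit} hold with $\kappa=\infty$, $\Lambda_T=\bG^{-1}$ and $\Lambda=\Gamma^{-1}$. In particular, all conditional moments converge almost surely.
\item[(ii)] Under $[C2^\sharp]$, the conclusions of Theorem \ref{rates} hold with $\kappa=\infty$. In particular, the unconditional moments of order $q<2a$ converge.
\item[(iii)] If $[C2]$ {\rm(i)} is weakened to $[H2]$ with any $\kappa>0$, the conclusions of Theorems \ref{main} and \ref{limit} hold with that $\kappa$. In the case of $[C2^\sharp]$, so do {\rm(\ref{r1})} and {\rm(\ref{r2})}.
\end{description}
\end{theorem}

\proof
Since $\partial_\theta h_0(x,\theta^*)=0$, the score is a stochastic integral, and [H1] (i) holds. The Burkholder--Davis--Gundy inequality for each $\theta$-derivative, followed by integration over $\Theta$, gives [H1] (ii). Condition [C2] (i) implies [H2] with $\kappa=\infty$, by Jensen's inequality and $\alpha_\calc\le1$.

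Put $g_\theta=-|h(\cdot,\theta)-h(\cdot,\theta^*)|^2/2$. Then $\bY(\theta)=T^{-1}\int_0^T\mu_t(g_\theta)dt$ and $\bS=\bG$. The $\theta$-derivatives of $g_\theta$ up to order four are bounded by $CH_1^2$. Under [C2] (ii), almost surely, $\bY$ is therefore bounded in $C_b^4(\Theta)$ for large $T$, and its derivatives up to order three converge to those of $\bbY$ on a countable dense set. Local equicontinuity and dominated convergence give $\bY\to\bbY$ in $W^{3,r}$, and hence in $C_b^2$. By (\ref{elem}) and [C3], condition [H3] holds and $\bG\to\Gamma$.

Under [C2$^\sharp$], the same argument gives $E[\bbY_T]\to\bbY$ in $C_b^2$. Thus [H4] holds with $\calc_j=\sigma[\mu_t;\ t\in[j-1,j]]$, $\Sigma=\Gamma$, and the constants $\chi_0/2$ and $\ep_1\wedge1$. The theorems of Section \ref{results} now apply.
\qed

\subsection{Examples: optimality of the exponents}\label{examples}

For each term in the exponents we give a model that attains it and satisfies the remaining hypotheses with arbitrary exponents. In all examples $\sfp=1$, $\Theta=(-1,1)$, $\theta^*=0$ and $\sigma=1$.

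\medskip\noindent
{\it (a) The exponents $1/2$ and $1$.}
Let $b=e^\theta$, $\varpi\propto e^\theta$, and let $\calc$ be trivial. Then $\Lambda_T=1$. Put $\xi=w_T/\sqrt T$. On $\{|\xi|\le T^{1/4}\}$ we have $\exp(\hat\theta_T^M)=1+\xi/\sqrt T$ for large $T$. The posterior law of $e^\theta$ is $N(1+\xi/\sqrt T,1/T)$ restricted to $(e^{-1},e)$. Expanding the logarithm gives, with errors $O(T^{-3/2})$ in every $L^r$,
\[
u_T^M=\xi-\frac{\xi^2}{2\sqrt T}+\frac{\xi^3}{3T},\qquad
u_T^B=\xi-\frac{\xi^2+1}{2\sqrt T}+\frac{\xi^3+3\xi}{3T}.
\]
Hence
\[
E[u_T^M]\sim-\frac1{2\sqrt T},\quad E[u_T^B]\sim-\frac1{\sqrt T},\quad
E[(u_T^M)^2]-1\sim\frac{11}{4T},\quad E[(u_T^B)^2]-1\sim\frac{11}{2T}.
\]
The leading coefficients are Gaussian integrals involving $f'$ and $f''$. They remain nonzero when $f(u)=u$ or $u^2$ is multiplied by an even smooth cutoff of large radius. So the exponents $1/2$ and $1$ are attained within $\cals_0$. Since $|\mu(f)-\nu(f)|\le\|f'\|_{L^1}d_0(\mu,\nu)$, the exponent $1/2$ is also attained for $d_0$.

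\medskip
In the remaining examples, $b=\theta x$, the prior is uniform, and $X$ is independent of $w$. Put $J_T=T^{-1}\int_0^TX_t^2dt$. Then $\bbH_T(\theta)=\theta\sqrt T\Delta_T-\theta^2TJ_T/2$, and $\Delta_T\sim N(0,J_T)$ given $X$. If $1\le X\le2$, both $u_T^\sfA$ equal $\Delta_T/J_T$ up to an exponentially small error, outside an event of exponentially small conditional probability.

\medskip\noindent
{\it (b) The exponent $\ep_1$.}
For $\ep_1<1$, take $X_t^2=1+(1+t)^{-\ep_1}$. Then $J_T-1$ has exact order $T^{-\ep_1}$. So does the error for $f=\cos$, and for the set $(-\infty,1]$.

\medskip
For the other exponents we use the standard infinite source Poisson model. Take a Poisson process of points $(s,x)\in\bbR\times[1,\infty)$ with intensity $(1+a)x^{-2-a}ds\,dx$. Let $L_t$ be the indicator that $t$ lies in one of the intervals $[s,s+x)$. The process $L$ is stationary, and $0<P[L_0=1]<1$. For $k\ge1$, the number of intervals covering $[t,t+k]$ is Poisson with mean $k^{-a}/a$. When there is none, $L$ on $[t+k,\infty)$ is determined by the points with $s>t$. Hence $L$ has mixing coefficient $O(k^{-a})$, and
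\begin{equation}\label{cover}
P[L\equiv1\text{ on }[0,T]]\ge cT^{-a}\qquad(T\ge1).
\end{equation}
In (c) and (d), $\calc=\sigma[L]$, so that $\kappa=\infty$ and [C2$^\sharp$] holds.

\medskip\noindent
{\it (c) The exponents $a/(1+a)$ and $a$.}
Let $X=1+L$, so that $\Gamma=E[X_0^2]\in(1,4)$. By (\ref{f0}) and (\ref{cover}),
\[
E[f_0(u_T^\sfA)]-N_{1/\Gamma}(f_0)\ge cT^{-a}
\]
for large $T$. This is the term $a-q/2$ of (\ref{r2}) for $q=0$.

Now let $a<1$. The numbers of points with $s\in[2^k,2^{k+1})$ and $x\ge2^{k/(1+a)}$ are independent Poisson variables with mean one. Almost surely such a point exists for infinitely many $k$. Between the times $s$ and $s+2^{k/(1+a)}$, the quantity $T(J_T-\Gamma)$ increases by $(4-\Gamma)2^{k/(1+a)}$. At one of these two times, $|J_T-\Gamma|\ge cT^{-a/(1+a)}$. The conditional errors for $f=\cos$ and for $(-\infty,1]$ are at least of this order. So $a/(1+a)$ cannot be increased in (\ref{r1}).

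\medskip\noindent
{\it (d) The exponent $a-q/2$.}
Let $X_t=1-L_t1_{\{t>1\}}$. Then [H4] holds with $\ep_1=1$ and $\Gamma=P[L_0=0]$. On the event in (\ref{cover}), $\bbH_T(\theta)=\theta w_1-\theta^2/2$. There both estimators are almost surely nonzero functions of $w_1$ that do not depend on $T$. Consequently
\begin{equation}\label{far}
P\big[|u_T^\sfA|\ge c\sqrt T,\ A_T^c\big]\ge cT^{-a}
\end{equation}
for large $T$. Testing with $(c\sqrt T)^q1_{\{|u|\ge c\sqrt T\}}$ gives $d_q(\call(u_T^\sfA),N_\Lambda)\ge c'T^{q/2-a}$ for every $q\ge0$.

For $q>0$, take $f(u)=(1+u^2)^{q/2}$. By (\ref{onA}), (\ref{tay}) and the proof of Theorem \ref{rates},
\[
E[f(u_T^\sfA)1_{A_T}]=N_\Lambda(f)+O_*(T^{-(1\wedge a)}).
\]
If $a-q/2<1$, then (\ref{far}) gives $E[f(u_T^\sfA)]-N_\Lambda(f)\ge c'T^{q/2-a}$ for large $T$. In particular, convergence of unconditional moments fails at order $2a$, although all conditional moments converge almost surely.

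\medskip\noindent
{\it (e) The exponent $\kappa-q/2$.}
Take the models (c) and (d) with $a=\kappa$, but let $\calc$ be trivial. Then [H2] holds with exponent $\kappa$, condition [H4] (i) is void, and $\Lambda_T=\Lambda+O(1/T)$. The functions $f_0$ and $(1+u^2)^{q/2}$ are even, so $c_T^\sfA$ vanishes for them. The unconditional lower bounds in (c) and (d) show that $\kappa-q/2$ cannot be increased in Theorem \ref{main}, (\ref{r1}) or (\ref{r2}), and that Theorem \ref{limit} fails for $q=2\kappa$. By (\ref{far}), a PLD inequality $\sup_TP[\sup_{|u|\ge r}\bbZ_T(u)\ge1]\le Cr^{-L}$ for model (d) forces $L\le2\kappa$, as stated in the Introduction.

\end{document}
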